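# The Cox partial likelihood after marginal screening of Gaussian noise features

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable selection in the Cox model often begins by keeping the $d$ features with the largest marginal partial likelihoods. We determine what this step does to the model fitted afterwards. We consider $p=n^{\kappa+o(1)}$ features with $\kappa>1$, and $d=O(n)$. A fixed number of features are relevant. The others are Gaussian, well conditioned, and independent of the relevant features and the outcome. Under regularity conditions, the maximum partial likelihood estimator on the retained features ceases to exist, to first order, exactly when $d$ passes the number of failures. When $d$ stays a fixed fraction below this boundary and $d\ln n/n\to\infty$, the estimated coefficients of the relevant features converge to zero. Assuming also a correct Cox model and sure screening, we find their limit for $d$ of order $n/\ln n$ and independent noise features. Under the same two assumptions we obtain a phase transition for the extended Bayesian information criterion minimized over all subsets of the retained features.

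**Keywords** Cox model · Sure independence screening · Monotone likelihood · Extended Bayesian information criterion

## 1 Introduction

Survival studies based on gene expression record thousands of features on a few hundred patients. A common way to analyze them is sure independence screening (SIS), introduced in Fan and Lv (2008) and adapted to the Cox model in Fan et al. (2010). The features are ranked by their marginal partial likelihoods, the first $d$ are retained, and a joint model is built from these. Fan et al. (2010) take $d$ of order $n/\ln n$. The joint step may use the adaptive Lasso of Zhang and Lu (2007), whose weights come from the maximum partial likelihood estimator (MPLE). The final model may be chosen by the extended Bayesian information criterion (EBIC) of Chen and Chen (2008).

Luo et al. (2015) combine these three steps. They prove that the MPLE is uniformly consistent over models of bounded size that contain the true one. They also prove that the EBIC is selection consistent among models of bounded size when its parameter $\gamma$ exceeds $1-1/(2\kappa)$. In their lymphoma example, however, the screening retains $0.6n=144$ genes, and there are only 138 deaths. This raises a question that their theory does not reach. How many features can be retained before the partial likelihood loses its maximum, and what does the MPLE estimate until then?

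Two lines of work bear on this question. The first concerns features chosen without looking at the outcome. Jacobsen (1989) characterized the existence of the MPLE. Following the work of Candès and Sur (2020) on logistic regression, Zhang et al. (2022) found its existence boundary for Gaussian features whose number is proportional to $n$, and showed that the coefficients are overestimated. The second concerns spurious fit after selection. Freedman (1983) showed that screening pure noise produces a convincing linear regression. Fan et al. (2012) studied the resulting underestimation of the error variance, and Fan and Zhou (2016) the best spurious fit of a small model. Tibshirani and Efron (2002) pointed out that a gene signature built from the outcomes competes unfairly with other predictors. For information criteria in larger Cox models, see Ni and Cai (2018) and Hong et al. (2019), who treat penalized and forward selection paths. We know of no earlier result on the existence or the limit of the MPLE after marginal screening at these sizes.

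We answer the question when the noise features are Gaussian, well conditioned, and independent of everything else, under regularity conditions given in Sect. 2. The mechanism is that screening places an approximate copy of the vector of log-rank scores in the span of the retained noise. That vector orders the survival data perfectly. As a result, the existence boundary moves to one failure per retained feature, and depends on the signal and the censoring only through the number of failures. Between $n/\ln n$ and this boundary, the relevant coefficients tend to zero, which is the opposite of the bias found without screening. When the Cox model and sure screening hold, the screening step also replaces the bound on the model size that the EBIC needed, provided $d$ stays a fixed fraction below the boundary.

Section 2 states the theorems and Sect. 3 relates them to screening sizes used in practice. The assumptions are discussed in Appendix A, and the proofs are in Appendix B.

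## 2 The partial likelihood on the retained features

Let $T$ and $T^c$ be the survival and censoring times. We observe $n$ independent copies $(t_i,\delta_i,z_i)$ of $t=\min(T,T^c)$, $\delta=I(T\le T^c)$ and a time-independent feature vector $z\in\mathbb R^p$. Label the $N$ observed failures $1,\dots,N$ in order of time, and let $R_j=\{i:t_i\ge t_j\}$. For a linear predictor $\eta\in\mathbb R^n$, the log partial likelihood is

$$\ell(\eta)=\sum_{j=1}^N\Big(\eta_j-\ln\sum_{i\in R_j}e^{\eta_i}\Big).$$

Let $Z$ be the $n\times p$ feature matrix and $Z_s$ its columns in a set $s$. Put $\hat\ell(s)=\sup_\beta\ell(Z_s\beta)\le0$ and

$$\mathrm{EBIC}_\gamma(s)=-2\hat\ell(s)+\mathrm{pen}(|s|),\qquad \mathrm{pen}(k)=k\ln n+2\gamma\ln\binom pk .$$

We say that the MPLE of $s$ *exists* if the supremum is attained at a unique point. We call $s$ *saturated* if some $\eta=Z_s\beta$ has $\eta_j>\eta_i$ for all $j\le N$ and $i\in R_j\setminus\{j\}$. A saturated model has concordance index one and $\hat\ell(s)=0$, and its MPLE does not exist.

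The retained set $\hat S$ consists of the $d$ features with the largest $\hat\ell(\{j\})$, with ties broken by index. It increases with $d$. Let $s_0$ be the set of relevant features, $p_0=|s_0|\ge1$ and $x=z(s_0)$. The other features are called noise. Below, $K$ is a sufficiently large constant.

**Assumption A0** $\ln p/\ln n\to\kappa>1$, and $d$ is nonrandom with $d\le Kn$. The set $s_0$ and the law of $(x,T,T^c)$ do not depend on $n$.

**Assumption A1** The noise vector $z(s_0^c)$ is $N(0,\Omega)$ and is independent of $(x,T,T^c)$. The matrix $\Omega$ has unit diagonal and eigenvalues in $[1/K,K]$.

**Assumption A2** A2.1. Follow-up ends at time 1, and $P(t=1,\delta=0)>0$. The function $F(v)=P(t\le v,\delta=1)$ is continuous, and $\pi=F(1)>0$.

A2.2. Almost surely, $E\{\exp(\|x\|^2/K)\mid t,\delta\}\le K$ and $\mathrm{var}(x\mid t,\delta=1)\succeq I/K$. Also $E(x\mid t,\delta=1)=\mu(F(t))$ for a Lipschitz function $\mu$ on $[0,1]$.

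**Assumption A3** A3.1. Given $x$, the times $T$ and $T^c$ are independent, and $T$ has hazard $h_0(v)\exp(\theta_0^\top x)$. Here $\int_0^1h_0<\infty$ and no entry of $\theta_0$ is zero.

A3.2. $P(s_0\subset\hat S)\to1$.

Note that $N/n\to\pi$. Throughout, $\varepsilon\in(0,1)$ is fixed and

$$\tau=(d\ln n/n)^{1/2}.$$

The first two theorems do not require the Cox model to be correct.

**Theorem 1** (One failure per retained feature) *Under Assumptions* A0–A2, *the following hold with probability tending to one.*

(i) *The MPLE exists for every $s\subset\hat S$ with $|s|\le(1-\varepsilon)\pi n$.*

(ii) *If $d\ge(1+\varepsilon)\pi n$, then $\hat S$ is saturated.*

Let $\hat\theta$ and $\hat\alpha$ be the parts of the MPLE of $\hat S$ that belong to relevant and to noise features.

**Theorem 2** (Loss of the relevant coefficients) *Under Assumptions* A0–A2, *if $d\le(1-\varepsilon)\pi n$ and $\tau\to\infty$, then*

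$$\hat\ell(\hat S)-\ell(0)=N\ln\tau+O_p(n),\qquad \|\hat\theta\|=O_p(1/\tau).$$

*Moreover, $\|\hat\alpha\|$ is bounded away from zero and infinity in probability.*

Thus the retained model may contain every relevant feature, have a unique MPLE, and still estimate each of their hazard ratios as $1+o_p(1)$.

The passage from $\theta_0$ to zero takes place when $d$ is of order $n/\ln n$. To describe it, let $H(v)=\int_0^v dF(v')/P(t\ge v')$ and $\rho=\delta-H(t)$. Define

$$L(\theta,\lambda)=E\{\delta(\theta^\top x+\lambda\rho)\}-\int_0^1\ln E\big(e^{\theta^\top x+\lambda\rho}\mid t\ge v\big)\,dF(v).$$

This is the limiting log partial likelihood ratio of a model that uses the outcome $\rho$ as an additional covariate.

**Theorem 3** (The limit at the usual screening size) *Under Assumptions* A0–A3, *let $\Omega=I$ and $d\ln n/n\to\zeta\in[0,\infty)$. Put $q=2\zeta(\kappa-1)/\pi$. Then $\hat\theta$ converges in probability to the unique maximizer $\theta(\zeta)$ of*

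$$\Psi(\theta)=\max_{b\in\mathbb R}\{L(\theta,b\sqrt q)-\pi b^2/2\},$$

*and $\theta(0)=\theta_0$. If $\zeta>0$ and $T^c$ is independent of $x$, then $\theta(\zeta)\ne\theta_0$. If in addition $x$ is Gaussian, then $\theta(\zeta)=\phi\,\theta_0$ with $0<\phi<1$.*

Suppose that A0–A3 hold, $\Omega=I$, $T^c$ is independent of $x$, and $d\le(1-\varepsilon)\pi n$. Applying Theorems 2 and 3 along subsequences shows that $\hat\theta$ is then consistent if and only if $d=o(n/\ln n)$.

Finally, let $\hat s$ minimize $\mathrm{EBIC}_\gamma$ over all subsets of $\hat S$, with no bound on their size.

**Theorem 4** (The EBIC after screening) *Under Assumptions* A0–A3, *let $1-1/(2\kappa)<\gamma\le1$.*

(i) *If $d\le(1-\varepsilon)\pi n$ or $\gamma>1/(2\kappa-2)$, then $P(\hat s=s_0)\to1$.*

(ii) *If $d\ge(1+\varepsilon)\pi n$ and $\gamma<1/(2\kappa-2)$, then $|\hat s|/N\to1$ in probability.*

Part (i) keeps the range of $\gamma$ found by Luo et al. (2015) and needs no knowledge of $p_0$. When $\kappa<3/2$, the condition on $\gamma$ in (ii) always holds. The number of failures is then also the boundary for selection consistency.

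## 3 Screening sizes used in practice

The shift in Theorem 1 can be large. Suppose that no feature affects survival and that censoring occurs only at the end of the study. For Gaussian features chosen in advance, the boundary of Zhang et al. (2022) then evaluates to

$$\frac dn=\min_{b\ge0}\big\{\pi(1+b^2)+(1-\pi)E(g-b)_+^2\big\},\qquad g\sim N(0,1).$$

The lymphoma example of Luo et al. (2015) has failure proportion $0.575$, for which this value is about $0.75$. After screening the boundary is $0.575$. The fraction $0.6$ retained in that example lies between the two. Our theorems are asymptotic, and gene expressions need not satisfy A1. We therefore make no claim about the fit to those particular data.

The smaller choices $d=n/\ln n$ and $d=n/(4\ln n)$ of Fan et al. (2010) fall under Theorem 3, with $\zeta=1$ and $\zeta=1/4$. Under the conditions stated after that theorem, both give inconsistent unpenalized refits. The EBIC still recovers $s_0$ from either retained set, by Theorem 4.

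## Appendix A: remarks on the assumptions

**Remark on Assumption A1** This is the main restriction. It permits correlation among the noise features, for example autoregressive correlation, but it excludes a common strong factor. In Theorems 1 and 2 the members of $s_0$ need not affect survival. A bounded number of features that are correlated with the relevant ones, or that drive the censoring, can therefore be placed in $s_0$.

**Remark on Assumption A2** Suppose that A3.1 holds with $h_0$ bounded away from zero and infinity, and that $x$ is sub-Gaussian with nonsingular covariance. Suppose that the censoring hazard on $[0,1)$ is identically zero or lies between $e^{-C(1+\|x\|)}$ and $e^{C(1+\|x\|)}$, and that everyone left is censored at time 1. Then A2 holds.

Indeed, the conditional laws of $x$ given $(t,\delta)$ have densities with respect to the law of $x$. These densities are bounded above by $Ce^{C\|x\|}$, and below by one positive function of $x$. This gives the two moment conditions. The law given a failure at time $v$ has density proportional to $e^{\theta_0^\top x}P(t\ge v\mid x)$. This expression is Lipschitz in $v$ with constant $Ce^{C\|x\|}$, and $F'$ is bounded below. Hence $\mu$ is Lipschitz.

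**Remark on Assumption A3** Condition A3.2 holds if $d\ge p_0$ and $E(x_j\rho)\ne0$ for each $j\in s_0$. The marginal likelihood gains of the relevant features are then of order $n$, while those of the noise are $O_p(\ln n)$ by the proof of Lemma 1.

## Appendix B: proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line, and "whp" means with probability tending to one. Let $X=Z_{s_0}$, and let $\mathscr O$ be the $\sigma$-field of the outcomes $(t_i,\delta_i)$. Given $\mathscr O$, the $x_i$ are independent. Individuals censored at time 1 are called survivors. Whp there are at least $cn$ of them, so that $|R_j|\ge cn$ and $\ell(0)=-N\ln n+O(n)$. Also $\|X\|\le C\sqrt n$ whp.

The vector of log-rank scores is $r=\nabla\ell(0)$, with $r_i=\delta_i-\sum_{j:i\in R_j}1/|R_j|$. Whp

$$\|r\|_\infty\le C,\qquad \frac1n\le r_j-r_{j+1}\le\frac Cn\quad(j<N),\qquad r_j-r_i\ge1\quad(i\in R_j\text{ censored}).\tag{1}$$

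Let $e_i$ be the coordinate vectors. Then $r$ is the sum of the orthogonal vectors $e_j-1_{R_j}/|R_j|$, so $\|r\|^2=\sum_j(1-1/|R_j|)=N+O(1)$. Put $\hat r=r/\|r\|$. With $P_{ji}(\eta)=e^{\eta_i}/\sum_{k\in R_j}e^{\eta_k}$, the gradient $M(\eta)=\nabla\ell(\eta)$ satisfies

$$M(\eta)^\top f=\sum_{j\le N}\sum_{i\in R_j}P_{ji}(\eta)(f_j-f_i),\qquad \|M(\eta)\|_1\le2n,\qquad M_i(\eta)\le1.\tag{2}$$

We use the following bound (Davidson and Szarek 2001, Theorem II.13). For $k_1\ge k_2$, all singular values of a $k_1\times k_2$ standard Gaussian matrix are within $\sqrt{k_2}+h$ of $\sqrt{k_1}$, with probability at least $1-2e^{-h^2/2}$.

### The retained noise

We split each noise column along $\hat r$, as is usual in selective inference (Lee et al. 2016). The vector $u=Z_{s_0^c}^\top\hat r$ is $N(0,\Omega)$ and independent of $(\mathscr O,X)$. Let $u'$ be an independent copy, and put $G=(I-\hat r\hat r^\top)Z_{s_0^c}+\hat ru'^\top$. Then $G$ has independent $N(0,\Omega)$ rows, it is independent of $(\mathscr O,X,u)$, and

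$$Z_{s_0^c}=G+rw^\top,\qquad w=(u-u')/\|r\|.\tag{3}$$

**Lemma 1** *Assume* A0–A2 *and $\liminf\tau>0$. There are sets $S^-\subset S^+$ of noise features, depending only on $u$, with the following properties. Whp, for each $0\le k\le p_0$, the set of the $d-k$ best noise features lies between $S^-$ and $S^+$. Moreover $|S^\pm|/d\to1$ in probability, $\|G_{S^+}\|\le C\sqrt n$ whp, and*

$$\|u_{S^\pm}\|^2=\{2(\kappa-1)+o_p(1)\}\,d\ln n,\qquad \|w_{S^\pm}\|^2=\{2(\kappa-1)/\pi+o_p(1)\}\,\tau^2.\tag{4}$$

*Proof* The matrix $I_0=-\nabla^2\ell(0)$ has trace $\|r\|^2$ and bounded norm. Gaussian and weighted chi-square tail bounds show that whp every noise column $Z_j$ satisfies

$$\|Z_j\|_\infty+|u_j|\le C\sqrt{\ln n},\qquad \big|Z_j^\top I_0Z_j/\|r\|^2-1\big|\le C\sqrt{\ln n/n}.$$

The concave function $f(b)=\ell(bZ_j)$ has $f'(0)=\|r\|u_j$. It also has $|f'''|\le2\|Z_j\|_\infty|f''|$, because a third central moment is bounded by the range times the variance. Hence $-f''(b)=\|r\|^2\{1+O(n^{-1/2}\ln^2n)\}$ for $|b|\le n^{-1/2}\ln n$. The maximum lies in this interval, and therefore

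$$\max_{j\notin s_0}\big|\hat\ell(\{j\})-\ell(0)-u_j^2/2\big|\le n^{-1/3}.\tag{5}$$

Let $\nu(h)=\#\{j:u_j^2/2>h\}$. The Hermite expansion of each indicator has only even terms, and $\sum_j\Omega_{ij}^2\le K^2$. Thus $\mathrm{var}\,\nu(h)\le K^2E\nu(h)$. Choose $h_1$ with $E\nu(h_1)=d$. By Mills' ratio, $h_1=\{\kappa-1+o(1)\}\ln n$, and the derivative of $\ln E\nu$ near $h_1$ tends to $-1$. With $\omega=n^{-1/4}$, Chebyshev's inequality gives

$$\nu(h_1+l\omega)=d\{1-l\omega+o_p(\omega)\},\qquad l=\pm1,\pm2.$$

Set $S^\pm=\{j:u_j^2/2>h_1\mp2\omega\}$. By (5), a member of $S^-$ has rank at most $\nu(h_1+\omega)<d-p_0$ among the noise features. A noise feature outside $S^+$ has rank greater than $\nu(h_1-\omega)>d$. Finally, $E\sum_j(u_j^2/2-h_1+2\omega)_+=O(d)$ and $\|u'_{S^+}\|^2=O_p(d)$, which give (4). The bound on $G_{S^+}$ holds because $G$ is independent of $S^+$. □

Let $\mathscr B$ be the set of vectors supported on $s_0\cup S^+$ that have at most $(1-\varepsilon)\pi n$ nonzero noise coordinates. For $\beta=(\theta,\alpha)\in\mathscr B$, (3) and (4) give, whp,

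$$Z\beta=\lambda r+\xi,\qquad |\lambda|=|w^\top\alpha|\le C\tau\|\beta\|,\qquad \|\xi\|=\|X\theta+G\alpha\|\le C\sqrt n\,\|\beta\|.\tag{6}$$

We call the numbers $|\eta_j-\eta_{j+1}|$, $j<N$, the *gaps* of $\eta$.

**Lemma 2** *Under the conditions of Lemma 1 there is $a\in(0,\pi/2)$ such that, whp, for every $\beta\in\mathscr B$ the vector $Z\beta$ has at least $an$ gaps of size at least $a\|\beta\|$.*

*Proof* For $A\subset\{1,\dots,N-1\}$ write $\partial_A\eta=(\eta_j-\eta_{j+1})_{j\in A}$. It suffices to find $a_1,b>0$ such that $\|\partial_AZ\beta\|\ge b\sqrt n$ for all unit $\beta\in\mathscr B$ and all $A$ that omit at most $a_1n$ indices. By (1), $\|\partial_A(\lambda r)\|=o(1)$. So it is enough to prove $\|\partial_A(X\theta+G\alpha)\|\ge2b\sqrt n$.

Consider first the function $n^{-1}\sum_{l\le N/2}\min\{|\theta^\top(x_{2l-1}-x_{2l})|,1\}$ on the unit sphere. By A2.2 and the Paley–Zygmund inequality, its mean given $\mathscr O$ is at least $c$. It concentrates at each $\theta$, and whp it is $C$-Lipschitz. Hence whp it is at least $2a_1$ on the whole sphere, for some $0<a_1\le\varepsilon\pi/4$. Removing $a_1n$ terms leaves $\|\partial_AX\theta\|\ge a_1\sqrt n\,\|\theta\|$ for all $\theta$. Since $\|G_{S^+}\|\le C\sqrt n$, this settles the case $\|\alpha\|\le a_2$, for a small constant $a_2$.

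For $\|\alpha\|\ge a_2$ we use a standard small-ball and net argument (see Rudelson and Vershynin 2009). Condition on $(\mathscr O,X,u)$ and fix $\beta$ and $A$. The entries of $G\alpha$ are independent normal variables with variance at least $a_2^2/K$, and each successive difference involves a new entry. So $\partial_A(X\theta+G\alpha)$ has density at most $C^{|A|}$. Its norm is therefore at most $h\sqrt n$ with probability at most $(Ch)^{|A|}$, for any $h>0$.

For each support, the unit vectors with $\|\alpha\|\ge a_2$ have a $b$-net of at most $(3/b)^{(1-\varepsilon)\pi n+p_0}$ points. When $\|X\|+\|G_{S^+}\|\le C\sqrt n$, a violation yields a net point at which the norm is at most $Cb\sqrt n$. There are at most $C^n$ supports and sets $A$, and $|A|\ge N-1-a_1n$. The total probability is at most $C^nb^{\varepsilon\pi n/2}$, with $C$ independent of $b$. This tends to zero for small $b$. □

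### Inequalities for the partial likelihood

Let $m$ be an integer with $8/a\le m\le an/8$ that does not exceed the number of survivors. Divide the failures, in order of time, into a block $B_0$ with fewer than $m$ members and blocks $B_1,\dots,B_J$ with $m$ members each. Let $B_{J+1}$ consist of $m$ survivors. Write $\bar\eta_k$ for the mean of $\eta$ on $B_k$, and define

$$y_j=\ln\Big(\frac1m\sum_{i\in R_j}e^{\eta_i}\Big)-\bar\eta_{k+1}\quad(j\in B_k,\ 0\le k\le J),\qquad Y(\eta)=\sum_{j\le N}y_j.$$

Since $B_{k+1}\subset R_j$, Jensen's inequality gives $y_j\ge0$. The next lemma is deterministic given (1).

**Lemma 3** (i) *If $\eta=\lambda r+\xi$, then $|\ell(\eta)+N\ln m+Y(\eta)|\le Cm|\lambda|+\sqrt{3m}\,\|\xi\|$.*

(ii) *If $\eta$ has at least $an$ gaps of size at least $h$, then $Y(\eta)\ge anh/8-n$.*

(iii) *If $Y(\eta)\le K_1n$ and $\Delta$ has at least $an$ gaps of size at least $h$, then*

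$$\ell(\eta+\Delta)\le\ell(\eta)+M(\eta)^\top\Delta-cn\min(h^2,1),$$

*where $c$ depends only on $a$ and $K_1$.*

*Proof* (i) The expression inside the absolute value telescopes to

$$\sum_{i\in B_0}\eta_i+(m-|B_0|)\bar\eta_1-m\bar\eta_{J+1}.$$

This is a combination of at most $3m$ entries of $\eta$, with coefficients in $[-1,1]$.

(ii) If $EV=0$, then $2Ee^V\ge1+Ee^V\ge Ee^{V_+}\ge e^{E|V|/2}$. Apply this to the centered entries of $\eta$ in $B_k$ to bound $y_j$ for $j\in B_{k-1}$. Summing gives

$$Y(\eta)\ge\frac12\sum_{k=2}^J\sum_{i\in B_k}|\eta_i-\bar\eta_k|-n.\tag{7}$$

At least $an-2m-J\ge an/2$ of the large gaps lie inside one of $B_2,\dots,B_J$. Each index belongs to at most two gaps, so the double sum is at least $anh/4$.

(iii) Put $\tilde\Delta_j=\sum_iP_{ji}(\eta)\Delta_i$. We have $e^v-1-v\ge\min(v^2,1)/3$ for all $v$, and $\ln(1+v)\ge3v/4$ on $[0,1/3]$. Therefore

$$\begin{aligned}\ell(\eta)+M(\eta)^\top\Delta-\ell(\eta+\Delta)&=\sum_j\ln\sum_{i\in R_j}P_{ji}(\eta)e^{\Delta_i-\tilde\Delta_j}\\&\ge\frac14\sum_j\sum_{i\in R_j}P_{ji}(\eta)\min\{(\Delta_i-\tilde\Delta_j)^2,1\}.\end{aligned}\tag{8}$$

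Call a failure $i\in B_k$ bad if $y_i>K_2$, or if $k\ge2$ and $|\eta_i-\bar\eta_k|>K_2$. By (7) and $Y(\eta)\le K_1n$, at most $an/16$ failures are bad when $K_2$ is large.

Start from the $an/2$ large gaps of $\Delta$ inside $B_2,\dots,B_J$. Discard those with a bad endpoint. Then discard those in a block $B_k$ for which more than half of $B_{k-1}$ is bad. Each step removes at most $an/8$ gaps, so at least $an/4$ remain.

Take a remaining gap in $B_k$ and one of the at least $m/2$ good $j\in B_{k-1}$. Both endpoints $i$ of the gap satisfy

$$P_{ji}(\eta)=m^{-1}\exp(\eta_i-\bar\eta_k-y_j)\ge e^{-2K_2}/m,$$

and one of them has $|\Delta_i-\tilde\Delta_j|\ge h/2$. Each pair $(j,i)$ is counted at most twice, so (8) gives the claim. □

Now take $m=\lfloor a_3n/\tau\rfloor$, with $a_3$ a small constant. By (6), the bound in Lemma 3(i) for $\eta=Z\beta$ is at most $C(a_3+\sqrt{a_3})n\|\beta\|\le a^2n\|\beta\|/16$. Lemmas 2 and 3(ii) give $Y(Z\beta)\ge a^2n\|\beta\|/8-n$. Hence, under the conditions of Lemma 1, whp

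$$\ell(Z\beta)\le\ell(0)+N\ln\tau+Cn-cn\|\beta\|\qquad\text{for all }\beta\in\mathscr B.\tag{9}$$

### Proofs of the theorems

*Proof of Theorem 1* (i) Since $\hat S$ increases with $d$, we may take $d=\lfloor Kn\rfloor$. By (9), $\ell(Z_s\beta)\to-\infty$ as $\|\beta\|\to\infty$, so the maximum is attained. If there were two maximizers, this concave analytic function would be constant on the line through them. That contradicts (9).

(ii) Here $\tau\to\infty$. We show that $S^-$ is saturated, and write $G,u,u'$ for their restrictions to $S^-$. Suppose that it is not. By Gordan's theorem of the alternative, $Z_{S^-}^\top y=0$ for some nontrivial nonnegative combination $y$ of the vectors $e_j-e_i$, $i\in R_j\setminus\{j\}$. By (1),

$$r^\top y>0,\qquad r^\top y\ge\sum_{i\text{ censored}}|y_i|.$$

Normalize so that $\|y\|=1$. Equation (3) gives $G^\top y=-(u-u')\hat r^\top y$. Since $\|G\|\le C\sqrt n$ and $\|u-u'\|\ge c\tau\sqrt n$, we get $\hat r^\top y\le C/\tau$. So the censored entries of $y$ have $\ell_1$ norm at most $C\sqrt n/\tau$.

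We finish with a sparse approximation, as in compressed sensing (Candès et al. 2006). Fix a small $b\le\varepsilon\pi/2$. Obtain $y'$ from $y$ by setting to zero all censored entries except the $\lceil bn\rceil$ largest in absolute value. Then $\|y-y'\|\le C/(\tau\sqrt b)\to0$. Let $\Pi$ be the projection onto $u^\perp$. Since $\Pi G^\top y=\Pi u'\,\hat r^\top y$, we obtain

$$\|\Pi G^\top y'\|=o(\sqrt n),\qquad\|y'\|\to1.\tag{10}$$

Condition on $(\mathscr O,u)$. Fix a set of rows consisting of all failures and $\lceil bn\rceil$ censored individuals. In a basis of $u^\perp$, the corresponding columns of $\Pi G^\top$ are independent Gaussian vectors with covariance at least $I/K$. Their dimension $|S^-|-1$ exceeds their number by at least $\varepsilon\pi n/3$. So the smallest singular value of this submatrix is at least $c\sqrt n$, except with probability $2e^{-cn}$, where $c$ does not depend on $b$. For small $b$ there are at most $e^{cn/2}$ such sets of rows. Thus whp (10) is impossible. □

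*Proof of Theorem 2* We work on events of probability arbitrarily close to one, and allow the constants to depend on that probability. Fix $k\le p_0$, and let $S$ be the $d-k$ best noise features. The set $\hat S\setminus s_0$ is one of these $p_0+1$ sets. Let $\beta^\circ$ be the MPLE of $S$, taken as zero if it does not exist. Put $\eta^\circ=Z\beta^\circ$ and $M=M(\eta^\circ)$. These depend only on the outcomes and the noise, so they are independent of $X$ given $\mathscr O$.

(1) *The maximum.* Let $\beta^*=u_{S^-}/\|u_{S^-}\|$. Then $Z\beta^*=\lambda_*r+\xi$, where

$$\lambda_*=\|u_{S^-}\|/\|r\|\asymp\tau,\qquad\xi=(I-\hat r\hat r^\top)G\beta^*.$$

Given $(\mathscr O,u)$, the entries of $\xi$ are centered normal with variance at most $K$. By (1),

$$\sum_{i\in R_j}e^{\lambda_*(r_i-r_j)}\le\sum_{l\ge0}e^{-\lambda_*l/n}+ne^{-\lambda_*}\le3n/\lambda_*.$$

Hence $\ell(\lambda_*r)\ge\ell(0)+N\ln\tau-Cn$. For $l=1,2$ put $\eta^{(l)}=\lambda_*r+l\xi$. Then

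$$\ell(\lambda_*r)-\ell(\eta^{(l)})\le2\|\xi\|_1+\sum_j\sum_{i\in R_j}P_{ji}(\lambda_*r)e^{l\xi_i},$$

and the right side has conditional mean $O(n)$. Thus $\ell(\eta^{(l)})\ge\ell(0)+N\ln\tau-Cn$. As $\eta^{(1)}=Z\beta^*$, comparison with (9) proves the first assertion, for both $\hat S$ and $S$. It also gives

$$\|\beta^\circ\|\le C,\qquad\ell(\eta^{(l)})\ge\ell(\eta^\circ)-Cn\quad(l=1,2).\tag{11}$$

(2) *The score of the relevant features.* The vector $M$ is orthogonal to the columns of $Z_S$, and hence to $\eta^\circ$ and $\eta^{(1)}$. Since $\eta^{(2)}=2\eta^{(1)}-\lambda_*r$, concavity and (11) give

$$-Cn\le M^\top(\eta^{(2)}-\eta^\circ)=-\lambda_*M^\top r.$$

So $M^\top r\le Cn/\tau$.

Next, $\|\eta^{(1)}\|_\infty\le C\sqrt{\ln n}$, so every $P_{ji}(\eta^{(1)})$ is at most $n^{-1/2}$. Adding $\frac12(\ln n)e_i$ to $\eta^{(1)}$ therefore lowers $\ell$ by at most $N\ln2$. The same use of concavity gives $M_i\ge-Cn/\ln n$. By (2),

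$$\|M\|^2\le\|M\|_1\|M\|_\infty\le Cn^2/\ln n\le Cn^2/\tau^2.$$

Let $\bar x_i=E(x_i\mid\mathscr O)$. Put $f_j=\mu(j/n)$ for failures and $f_i=\bar x_i$ for censored individuals. Then

$$X^\top M=\sum_iM_if_i+\sum_iM_i(\bar x_i-f_i)+\sum_iM_i(x_i-\bar x_i).$$

By A2.2 and (1), $\|f_j-f_i\|\le C(r_j-r_i)$ whenever $i\in R_j$. By (2), the first sum thus has norm at most $CM^\top r$. The second is $O_p(\sqrt n)$, because $\max_j|F(t_j)-j/n|=O_p(n^{-1/2})$. Given $\mathscr O$ and the noise, the third has second moment at most $C\|M\|^2$. Therefore

$$\|X^\top M\|\le Cn/\tau.\tag{12}$$

(3) *Curvature.* Take $m=\lfloor a_3n/\tau\rfloor$. Step (1), together with (6), (11) and Lemma 3(i), gives $Y(\eta^\circ)\le Cn$. Suppose that $S=\hat S\setminus s_0$, and let $b$ be supported on $\hat S$. Lemmas 2 and 3(iii) and inequality (12) give

$$\ell(\eta^\circ+Zb)-\ell(\eta^\circ)\le Cn\|b\|/\tau-cn\min(\|b\|^2,1).$$

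This is negative on the sphere $\|b\|=C'/\tau$ for a large $C'$. By concavity, the MPLE $\hat\beta$ of $\hat S$ is within $C'/\tau$ of $\beta^\circ$. Hence $\|\hat\theta\|\le C'/\tau$ and $\|\hat\alpha\|\le C$.

Finally, apply Lemma 3(i) to $Z\hat\beta$ with $m=\lfloor An/\tau\rfloor$, for a constant $A\ge1$. Using $Y\ge0$ and Step (1), we get $N\ln A\le Cn+CAn\|\hat\beta\|$. A large $A$ gives $\|\hat\beta\|\ge c$, and so $\|\hat\alpha\|\ge c/2$. □

*Proof of Theorem 3* Put

$$\Psi_n(\theta)=n^{-1}\Big\{\sup_\alpha\ell(X\theta+Z_{\hat S\setminus s_0}\alpha)-\ell(0)\Big\}.$$

We first show that $\Psi_n(\theta)\to\Psi(\theta)$ in probability for each $\theta$. Uniform consistency of the Nelson–Aalen estimator gives $\max_i|r_i-\rho_i|\to0$.

Let $\zeta>0$. For a lower bound take $\alpha=b\beta^*$, with $\beta^*$ as in the preceding proof. By (4), $w^\top\beta^*\to\sqrt q$. The vector $G\beta^*$ is standard normal and independent of $(\mathscr O,X)$. The Glivenko–Cantelli theorem, applied to the risk set sums, gives the limit $L(\theta,b\sqrt q)-\pi b^2/2$.

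For an upper bound, note that $\ell(X\theta)\ge\ell(0)-Cn$ whp. By (9) we may restrict attention to $\alpha$ supported on $S^+$ with $\|\alpha\|\le C$. We claim that, uniformly in such $\alpha$ and in bounded $\lambda$,

$$n^{-1}\{\ell(X\theta+\lambda r+G\alpha)-\ell(0)\}\le L(\theta,\lambda)-\pi\|\alpha\|^2/2+o_p(1).\tag{13}$$

The linear term $\sum_{j\le N}(G\alpha)_j$ is uniformly $O_p(\sqrt{nd})=o_p(n)$. For fixed $A$, the risk set sum at time $v$, divided by $n$, is at least

$$n^{-1}\sum_iI(t_i\ge v)\min(e^{\theta^\top x_i+\lambda r_i},A)\min(e^{(G\alpha)_i},A).$$

Given $(\mathscr O,X,u)$, the terms are independent and bounded. Whp the average is $CA^2$-Lipschitz in $(\lambda,\alpha)$. A net of fixed mesh has $e^{O(d)}=e^{o(n)}$ points, and there are at most $n$ failure times. By Hoeffding's inequality, the average is uniformly within $o_p(1)$ of its conditional mean. That mean converges uniformly to

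$$E\{I(t\ge v)\min(e^{\theta^\top x+\lambda\rho},A)\}\;E\min(e^{\|\alpha\|g},A),\qquad g\sim N(0,1).$$

This limit is bounded away from zero, and letting $A\to\infty$ proves (13). Now put $\lambda=w^\top\alpha$ and use $|w^\top\alpha|\le\{\sqrt q+o_p(1)\}\|\alpha\|$. This gives $\Psi_n(\theta)\le\Psi(\theta)+o_p(1)$.

If $\zeta=0$, then $\Psi_n(\theta)$ lies between its value with no noise features and its value with $d=\lfloor\zeta'n/\ln n\rfloor$. Letting $\zeta'\downarrow0$ gives the limit $L(\theta,0)$. Under A3.1 this function has zero gradient at $\theta_0$.

By A2.2, $L(\theta,b\sqrt q)-\pi b^2/2$ is strictly concave in $(\theta,b)$. For $\zeta>0$, (9) gives $\Psi(\theta)\le C-c\|\theta\|$. So $\Psi$ has a unique maximizer in all cases. If concave random functions converge pointwise in probability to a function with a unique maximizer, then their maximizers converge to it (Andersen and Gill 1982, Appendix II). This proves $\hat\theta\to\theta(\zeta)$ and $\theta(0)=\theta_0$.

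Now let $\zeta>0$, and let $T^c$ be independent of $x$. Write $E_v^{\theta,\lambda}$ for expectation under the law proportional to $I(t\ge v)e^{\theta^\top x+\lambda\rho}dP$. On $\{t\ge v\}$ we have $\rho\le1-H(v)$, strictly so for survivors. Hence

$$\partial_\lambda L=\int\{1-H(v)-E_v^{\theta,\lambda}\rho\}\,dF(v)>0.$$

It follows that $\theta(\zeta)$ maximizes $L(\cdot,\lambda)$ for some $\lambda>0$. With $U=\theta_0^\top x$,

$$\theta_0^\top\partial_\theta L(\theta,\lambda)=\int\big(E_v^{\theta_0,0}U-E_v^{\theta,\lambda}U\big)\,dF(v).\tag{14}$$

Given $t\ge v$, the law of $T^c$ does not depend on $U$, and $T$ is stochastically decreasing in $U$. Also $\rho$ is nonincreasing in $T$, and drops by one when $T$ passes $T^c$. So $E(e^{\lambda\rho}\mid U,t\ge v)$ is strictly increasing in $U$ whenever $F(v)<\pi$. Reweighting by this function raises the mean of $U$. Thus (14) is negative at $\theta=\theta_0$, and $\theta(\zeta)\ne\theta_0$.

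If $x$ is Gaussian, write $\theta=\phi\theta_0+\theta'$ with $\theta'^\top x$ independent of $U$. Then

$$L(\theta,\lambda)=L(\phi\theta_0,\lambda)-\pi\,\mathrm{var}(\theta'^\top x)/2.$$

So $\theta(\zeta)=\phi\theta_0$, and $\phi<1$ by concavity. Let $H_0(v)=\int_0^vh_0$. Under $E_v^{0,\lambda}$, the law of $U$ is a mixture of its laws given $(t,\delta)=(v',\delta')$ with $v'\ge v$. Their densities relative to the law of $U$ are proportional to $\exp\{\delta'U-H_0(v')e^U\}$. Each has a nonincreasing ratio to the density for $(v,1)$, and the ratio is strictly decreasing when $\delta'=0$. Thus (14) is positive at $\theta=0$, and $\phi>0$. □

*Proof of Theorem 4* The main task is to show that, for every $\varepsilon$, whp

$$\mathrm{EBIC}_\gamma(s)>\mathrm{EBIC}_\gamma(s_0)\quad\text{for all }s\subset\hat S\text{ with }s\ne s_0,\ |s|\le(1-\varepsilon)\pi n.\tag{15}$$

For this we may take $d=\lfloor Kn\rfloor$. Let $\beta_0=(\theta_0,0)$ and $\eta_0=X\theta_0$. Whp $\ell(\eta_0)\ge\ell(0)-Cn$.

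(1) *Localization.* We claim that whp, for every $\beta\in\mathscr B$ with at most $k$ nonzero noise coordinates,

$$\ell(Z\beta)\ge\ell(\eta_0)-\ln^2n\quad\Longrightarrow\quad\|\beta-\beta_0\|^2\le(k+1)\ln^5n/n.\tag{16}$$

If $k\ge n/\ln^4n$, this follows from (9), which gives $\|\beta\|\le C\ln\ln n$.

Let $k<n/\ln^4n$. The risk set sums at $\eta_0$ are at least $cn$ whp. So $|M_i(\eta_0)|\le1+Ce^{\eta_{0i}}$, and $\|M(\eta_0)\|^2\le Cn$. The scores of the noise features are conditionally Gaussian. Those of the relevant features form the usual Cox score at the true parameter, which is $O_p(\sqrt n)$ (Andersen and Gill 1982). Hence $\|Z^\top M(\eta_0)\|_\infty\le C\sqrt{n\ln n}$ whp.

Lemma 3(i), with $m$ a small multiple of $n$, gives $Y(\eta_0)\le Cn$. For $b\in\mathscr B$ with at most $k$ nonzero noise coordinates, Lemmas 2 and 3(iii) then give

$$\ell(\eta_0+Zb)-\ell(\eta_0)\le C\sqrt{(k+1)n\ln n}\,\|b\|-cn\min(\|b\|^2,1).$$

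The right side is below $-\ln^2n$ when $\|b\|^2=(k+1)\ln^3n/n$. Concavity along rays proves (16).

(2) *The likelihood gain.* We combine the method of mixtures (Robbins 1970) with the variational inequality used in PAC-Bayesian analysis (Catoni 2007). Given the features, the past, and the occurrence of a failure, the failing individual has distribution $P_{j\cdot}(\eta_0)$. Hence, for fixed $\beta$, the product

$$\exp\{\ell(Z\beta)-\ell(\eta_0)\}=\prod_jP_{jj}(Z\beta)/P_{jj}(\eta_0)$$

has mean one. For each $s\supset s_0$ with $k\ge1$ noise features, let $W_s$ be its average under $\beta(s)\sim N(\beta_0(s),n^{-1}\ln^5n\,I)$. By Markov's inequality, except with probability $\sum_{k\ge1}(\ln n)^{-k}\to0$,

$$\ln W_s\le\ln\binom pk+k\ln\ln n\quad\text{for all such }s.$$

Now let $s\subset s_0\cup S^+$ and $k\le(1-\varepsilon)\pi n$. Let $\hat\beta$ be the MPLE of $s$, which exists by (9), and put $Q=N(\hat\beta,(n\ln n)^{-1}I)$. Jensen's inequality gives

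$$\ln W_s\ge E_Q\ell(Z_s\beta)-\ell(\eta_0)-\mathrm{KL},$$

where KL is the divergence of $Q$ from the mixing law. By (16), $\mathrm{KL}\le Ck\ln\ln n$. Whp all entries of $Z$ are $O(\sqrt{\ln n})$. Jensen's inequality, applied to each risk set sum, then gives

$$E_Q\ell(Z_s\beta)\ge\hat\ell(s)-\frac{N\max_i\|z_i(s)\|^2}{2n\ln n}\ge\hat\ell(s)-Ck.$$

Since $\hat\ell(s_0)\ge\ell(\eta_0)$, we conclude that

$$\hat\ell(s)-\hat\ell(s_0)\le\ln\binom pk+Ck\ln\ln n.\tag{17}$$

(3) *Comparison with the penalty.* We have $\mathrm{pen}(k+p_0)-\mathrm{pen}(p_0)\ge\mathrm{pen}(k)-Ck$. The condition on $\gamma$ gives

$$\mathrm{pen}(k)-2\ln\binom pk\ge k\ln n-2(1-\gamma)k\ln p\ge ck\ln n.$$

With (17), this shows that $\mathrm{EBIC}_\gamma(s)-\mathrm{EBIC}_\gamma(s_0)\ge ck\ln n$ for the models of Step (2).

If $s\not\supset s_0$, apply this bound to $s\cup s_0$. The difference for $s$ is then at least $ck\ln n-C\ln n$, so only bounded $k$ remain. For those, $\mathrm{EBIC}_\gamma(s)\le\mathrm{EBIC}_\gamma(s_0)$ would imply $\hat\ell(s)\ge\ell(\eta_0)-C\ln n$. By (16), the MPLE of $s$ would be within $o(1)$ of $\beta_0$. This is impossible, because $s$ omits a nonzero coordinate. So (15) holds.

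(4) *Large models.* By (9), $\mathrm{EBIC}_\gamma(s_0)=\{2\pi+o_p(1)\}n\ln n$. The penalty is increasing up to size $Kn$, and for fixed $b>0$,

$$\mathrm{pen}(\lceil bn\rceil)=\{b+2b\gamma(\kappa-1)+o(1)\}\,n\ln n.$$

If $d\le(1-\varepsilon)\pi n$, then (15) and A3.2 prove (i). If $\gamma>1/(2\kappa-2)$, choose $\varepsilon$ in (15) so small that the penalty alone excludes every larger model. This completes (i).

For (ii), take any sufficiently small $\varepsilon'<\varepsilon$. By Theorem 1(ii), the best $\lceil(1+\varepsilon')\pi n\rceil$ features form a saturated model. Its EBIC equals its penalty, which is smaller than $\mathrm{EBIC}_\gamma(s_0)$ because $\gamma<1/(2\kappa-2)$. By (15), it is preferred to every subset of $\hat S$ of size at most $(1-\varepsilon')\pi n$. It is also preferred to every larger model than itself. Since $\varepsilon'$ is arbitrary, $|\hat s|/N\to1$. □

## References

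Andersen, P. K., Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *The Annals of Statistics*, *10*, 1100–1120.

Candès, E. J., Romberg, J., Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, *59*, 1207–1223.

Candès, E. J., Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *The Annals of Statistics*, *48*, 27–42.

Catoni, O. (2007). *PAC-Bayesian supervised classification*. Beachwood: Institute of Mathematical Statistics.

Chen, J., Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, *95*, 759–771.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the geometry of Banach spaces*, vol. 1 (pp. 317–366). Amsterdam: North-Holland.

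Fan, J., Feng, Y., Wu, Y. (2010). High-dimensional variable selection for Cox's proportional hazards model. *IMS Collections*, *6*, 70–86.

Fan, J., Guo, S., Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *Journal of the Royal Statistical Society: Series B*, *74*, 37–65.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, *70*, 849–911.

Fan, J., Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *Journal of Machine Learning Research*, *17*. arXiv:1512.01617.

Freedman, D. A. (1983). A note on screening regression equations. *The American Statistician*, *37*, 152–155.

Hong, H. G., Zheng, Q., Li, Y. (2019). Forward regression for Cox models with high-dimensional covariates. *Journal of Multivariate Analysis*, *173*, 268–290.

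Jacobsen, M. (1989). Existence and unicity of MLEs in discrete exponential family distributions. *Scandinavian Journal of Statistics*, *16*, 335–349.

Lee, J. D., Sun, D. L., Sun, Y., Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics*, *44*, 907–927.

Luo, S., Xu, J., Chen, Z. (2015). Extended Bayesian information criterion in the Cox model with a high-dimensional feature space. *Annals of the Institute of Statistical Mathematics*, *67*, 287–311.

Ni, A., Cai, J. (2018). Tuning parameter selection in Cox proportional hazards model with a diverging number of parameters. *Scandinavian Journal of Statistics*, *45*, 557–570.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *The Annals of Mathematical Statistics*, *41*, 1397–1409.

Rudelson, M., Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, *62*, 1707–1739.

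Tibshirani, R. J., Efron, B. (2002). Pre-validation and inference in microarrays. *Statistical Applications in Genetics and Molecular Biology*, *1*, Article 1.

Zhang, H. H., Lu, W. (2007). Adaptive Lasso for Cox's proportional hazards model. *Biometrika*, *94*, 691–703.

Zhang, X., Zhou, H., Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
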